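# A Right-Angle Threshold for Calibrating Sensor Rings from Long Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a circular ultrasound scanner, the limited beam of the transducers leaves only the distances longer than some cutoff $\delta$ measurable. We ask how large $\delta$ can be before the measurements stop implying that the array is flat, so that semidefinite completion of the distance matrix is no longer unique. For a thin ring of outer radius $R$, the answer is exactly $\sqrt2R$, a beam opening of $90^\circ$. Below this value, a large random array has a unique completion, and an unknown common delay is determined as well. Above it, the same measurements are produced by a nondegenerate simplex, whatever the number and placement of the sensors. In dimension $d$ we prove the corresponding barrier at $2R\sqrt{1-1/d}$. For spherical arrays it is sharp if and only if $d=2$ or $d=4$, and the critical opening has order $d^{-1/2}$.

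## I. Introduction

The transducers of a ring scanner can be located from the times of flight between them. Parhizkar, Karbasi, Oh and Vetterli [1] pointed out that this task is dual to ordinary sensor localization: the long distances are measured and the short ones are lost. They bounded the error of a matrix completion method when the cutoff $\delta$ shrinks like $\sqrt{\log n/n}$, where $n$ is the number of sensors. They also observed in simulations that semidefinite programming (SDP) copes well with the missing short distances.

The opening of a physical beam, however, need not grow when sensors are added. It is therefore natural to keep $\delta$ a fixed fraction of the diameter. Since the SDP searches over configurations in all dimensions, we are led to the following question.

*How narrow can the beam be before the long distances no longer force the ring to be flat?*

One might expect enough sensors to compensate for any beam, because there are of order $n^2$ measurements for $2n$ unknowns. We show that they do if the opening exceeds a right angle, and that otherwise they do not. The failure comes from a geometric fact that involves no randomness: **if all bars of a framework in the unit disc are longer than $\sqrt2$, then the framework can be lifted to a nondegenerate simplex without changing any bar length.**

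The value $\sqrt2$ is also where trilateration becomes impossible. This coincidence is special to the plane. On a sphere in any dimension $d\ge3$, the SDP remains exact strictly beyond the reach of trilateration.

### A. Related work

Exactness of the localization SDP corresponds to universal rigidity [2], [3]. For random networks with measured *short* distances, exactness and stability are known down to radio ranges of the order of the connectivity threshold [4], [5]. Those proofs use cliques of nearby sensors, which are unavailable here. Guarantees for uniformly sampled distances [6] do not apply either. On a sphere our measurement graph is a random Borsuk graph, which has been studied for its chromatic number [7], [8].

Positive semidefinite stresses are the standard certificates of universal rigidity [9], and their absence characterizes the frameworks that lift to a simplex [10]. Graphs whose generic frameworks all lift are studied in [11]. The closest result to ours is due to Connelly and Gortler [12], who characterized universal rigidity of complete bipartite frameworks by separation with quadrics. Their theorem covers two opposite arcs of the ring, but not the whole ring, whose graph is not bipartite. Our Lemma 3 extends their construction of stresses from moment matrices to many parts. We know of no earlier sharp criterion in terms of the bar lengths and the enclosing radius alone.

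We borrow three further ideas. Localized kernels built from Dirichlet eigenfunctions come from the work of Chernykh, Yudin and Babenko on sharp Jackson inequalities [13]–[15]. We extend such a kernel from the sphere to the ball. Our certificates use finite propagation speed as in [16]. Our treatment of the delay follows Cailliez's additive constant method [17].

Section II describes the model and Section III collects the analytic tools. Section IV states the results, which are proved in Sections V and VI. Section VII gives an explicit example. The lemmas and the corollary are proved in the Appendix.

## II. Problem Setting

Throughout, $d\ge2$. A *framework* consists of distinct points $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and a set $E$ of measured pairs, called *bars*. A *realization* is a configuration $Y$, in any Euclidean space, with $|y_i-y_j|=|x_i-x_j|$ for all $ij\in E$. We write $\bar D(Y)=[\,|y_i-y_j|^2\,]$.

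The framework is

- *universally rigid* if every realization is congruent to $X$;
- *globally rigid* if every realization in $\mathbb R^d$ is congruent to $X$;
- *liftable* if some realization is affinely independent.

The Gram matrices of centred realizations are the solutions of
$$G\succeq0,\qquad G\mathbf 1=0,\qquad G_{ii}+G_{jj}-2G_{ij}=|x_i-x_j|^2\quad(ij\in E).\tag{1}$$
Universal rigidity means that (1) has a unique solution. Liftability means that it has a solution of rank $n-1$. For $n\ge d+2$ the two properties exclude each other.

The *random array* is the model of [1] with a fixed cutoff and unordered pairs. The sensors are independent and uniform on the shell
$$r_0-a/2\le|x|\le R:=r_0+a/2,\qquad 0\le a<2r_0,$$
which is a sphere if $a=0$. Each pair is retained independently with probability $p>0$. A retained pair is a bar if its length exceeds $\delta>0$. All parameters except $n$ are fixed, and *with high probability* means with probability $1-O(e^{-cn})$ for some $c>0$.

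When $a=0$, a beam of full opening $\theta$ aimed at the centre gives
$$\delta=2R\cos(\theta/2).$$

We repeatedly use *trilateration*. Suppose that a realization is congruent to $X$ on a set $U$, and that sensor $i$ has bars to $d+1$ affinely independent points of $U$. Then the realization is congruent to $X$ on $U\cup\{i\}$. Indeed, place $y_j=(x_j,0)$ for $j\in U$ and write $y_i=(z,w)$. Differences of the bar equations give $z=x_i$, and any one of them then gives $w=0$.

## III. Harmonic Analysis on the Sphere

Let $S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. Let $\Lambda$ be the nonnegative Laplacian on $S$. Its eigenvalue on harmonics of degree $k$ is $\lambda_k=k(k+d-2)$, so
$$\lambda_1=d-1,\qquad\lambda_2=2d,\qquad\lambda_3=3(d+1).$$
For $f\in L^2(\sigma)$, let $f_k$ be its component of degree $k$ and put $m(f)=\int f(\xi)\,\xi\,d\sigma$. Then $\|f_1\|^2=d|m(f)|^2$. On $H^1(S)$ define
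$$Q(f,g)=\int(\nabla f\cdot\nabla g-2d\,fg)\,d\sigma=\sum_k(\lambda_k-2d)\langle f_k,g_k\rangle .$$
It follows that
$$Q(f,f)\ge-d(d+1)|m(f)|^2\quad\text{if }\textstyle\int f\,d\sigma=0.\tag{2}$$

We use the following standard fact [16].

**Finite propagation.** *If $F$ is even, entire, of exponential type at most $\theta$, and bounded on $\mathbb R$, then $F(\sqrt\Lambda)f$ is supported within geodesic distance $\theta$ of the support of $f$.*

For integrable $F$ this follows from the Paley–Wiener theorem and the unit speed of the wave operator $\cos(t\sqrt\Lambda)$. For general $F$, multiply by $(\sin\varepsilon s/\varepsilon s)^2$ and let $\varepsilon\to0$.

Our continuous analogue of a positive semidefinite stress is the following.

**Definition.** A *certificate of level $\delta\in(0,2]$* is an operator $\Omega f=\sum_k\omega_kf_k$, with bounded multipliers $\omega_k\ge0$ and $\omega_0=\omega_1=0$, such that
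$$\langle\Omega f,g\rangle=\langle f,g\rangle\tag{3}$$
whenever every point of $\operatorname{supp}f$ is at Euclidean distance less than $\delta$ from every point of $\operatorname{supp}g$.

## IV. Main Results

Put
$$\bar c_d=2\sqrt{1-1/d}.$$
The first result holds for every placement of the sensors.

**Theorem 1.** *Let $\delta>\bar c_dR$. There are $\varepsilon>0$ and integers $n_0,q$, depending only on $d$ and $\delta/R$, with the following property. Every framework in a ball of radius $R$ in $\mathbb R^d$ whose bars all have length at least $\delta$*

*(a) is liftable;*

*(b) has, if $n\ge n_0$, a realization $Y$ with $\frac1n\|\bar D(Y)-\bar D(X)\|_F\ge\varepsilon R^2$;*

*(c) has, if $n\ge n_0$, a realization in $\mathbb R^q$ that is not congruent to $X$.*

Part (b) uses the error measure of [1, Theorem 1] and shows that the ambiguity does not fade as $n$ grows. Part (c) shows that it survives a rank constraint independent of $n$.

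**Theorem 2.** *The random array in the plane has three phases.*

*(a) If $\delta<\min(\sqrt2R,2r_0)$, it is universally rigid with high probability.*

*(b) If $\sqrt2R\le\delta<2r_0$, it is globally rigid with high probability, but it is always liftable.*

*(c) If $\delta>2r_0$, then with high probability some sensor has no bar.*

The middle phase is present whenever $a<2(\sqrt2-1)r_0$. For an exact circle it covers all beam openings $0<\theta\le90^\circ$.

**Theorem 3.** *For every $d\ge2$ there is a constant $c_d$ with the following properties.*

*(a) Every framework on a sphere of radius $R$ in $\mathbb R^d$ whose bars are all longer than $c_dR$ is liftable.*

*(b) If $\delta<\min(c_dR,2r_0)$, the random array is universally rigid with high probability.*

*(c) We have*
$$2\cos\frac{\pi}{2(3d^2-3)^{1/4}}\le c_d\le\bar c_d,$$
*and $c_d=\bar c_d$ if and only if $d\in\{2,4\}$.*

| Dimension | Critical cutoff $c_d$ | Critical beam opening |
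|---|---|---|
| $2$ | $\sqrt2$ | $90^\circ$ |
| $3$ | between $1.517$ and $1.633$ | between $70.5^\circ$ and $81.4^\circ$ |
| $4$ | $\sqrt3$ | $60^\circ$ |
| large $d$ | $2-\Theta(1/d)$ | between $2/\sqrt d$ and $2.39/\sqrt d$ radians |

Localization by trilateration alone must start from $d+2$ mutually measured sensors. Any $d+2$ points in a ball of radius $R$ contain a pair at distance at most $\sqrt2R$ [18]. In the plane, therefore, the SDP fails as soon as such a start becomes impossible. For every $d\ge3$ we have $c_d>\sqrt2$, and the SDP continues to succeed. For $d\ge6$ we even have $c_d>\sqrt3$, so it succeeds at cutoffs where the measurement graph has no triangles.

The same threshold governs the unknown delay of [1]. Normalize the sound speed to one, and suppose that we observe $N_{ij}=|x_i-x_j|+t_0$ on a nonempty set $E$. Call $t\le\min_EN_{ij}$ *feasible* if the lengths $N_{ij}-t$ can be realized in some Euclidean space. Let $\hat t$ be the supremum of the feasible values.

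**Corollary 1.** *The feasible values form a half-line, so $\hat t$ can be located by bisection over semidefinite feasibility problems. Under the hypothesis of Theorem 2(a) or 3(b), $\hat t=t_0$ with high probability. Under that of Theorem 1, 2(b) or 3(a), $\hat t>t_0$.*

## V. Proof of Theorem 1

The idea is to modify the inner product of $\mathbb R^d$ on nearby pairs only. The modification is supplied by the following lemma, proved in Appendix A.

**Lemma 1.** *There is a symmetric kernel $K$ on the open unit ball of $\mathbb R^d$ such that*

*(i) $K(x,y)=0$ whenever $|x-y|\ge\bar c_d$;*

*(ii) $\sup_{|x|\le R'}K(x,x)<0$ for every $R'<1$;*

*(iii) $\sum_{i,j}\alpha_i\alpha_j\big(\langle x_i,x_j\rangle+K(x_i,x_j)\big)\ge0$ for every finite family with $\sum_i\alpha_i=0$.*

Centre the ball at the origin and rescale so that $R<1$ and $\delta>\bar c_d$. The rescaled values can be chosen to depend only on $d$ and $\delta/R$. Put $R'=(1+R)/2$ and $\varepsilon_0=-\sup_{|x|\le R'}K(x,x)>0$.

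For a finite set $V$ in the ball of radius $R'$, define
$$G_{vv}=|v|^2,\qquad G_{vw}=\langle v,w\rangle+K(v,w)\quad(v\ne w).$$
By (ii) and (iii), $\alpha^TG\alpha\ge\varepsilon_0|\alpha|^2$ whenever $\alpha\perp\mathbf 1$. Let $L$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $LGL$ is the Gram matrix of points $y_v$ satisfying
$$\Big|\sum_v\alpha_vy_v\Big|^2\ge\varepsilon_0|\alpha|^2\quad(\alpha\perp\mathbf 1),\tag{4}$$
$$|y_v-y_w|^2=|v-w|^2-2K(v,w)\quad(v\ne w).\tag{5}$$

**Part (a).** Take $V$ to be the set of sensors. By (5) and (i) we obtain a realization, and by (4) it is affinely independent.

**Part (b).** In this realization, all squared distances between distinct sensors are at least $2\varepsilon_0$. Partition the ball into $M$ sets of diameter at most $\sqrt{\varepsilon_0}$. At least $n^2/M-n$ ordered pairs of distinct sensors lie in a common set. Each has squared-distance error at least $\varepsilon_0$. For $n\ge2M$, the normalized Frobenius error is therefore at least $\varepsilon_0/\sqrt{2M}$.

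**Part (c).** Choose $h>0$ with
$$R+h\le R',\qquad \delta-2h\ge\bar c_d,\qquad (d+1)h^2<\varepsilon_0 .$$
Cover the ball of radius $R$ by finitely many $d$-simplices of diameter at most $h$, each meeting the ball. Let $V$ be their vertex set, and put $\Delta_{vw}=|y_v-y_w|^2-|v-w|^2$.

Assign to sensor $i$ a simplex $T(i)$ containing it, and let $\pi_i\in\mathbb R^V$ be its barycentric coordinates. By (4), $\Delta_{vw}\ge0$ within each simplex, so $s_i=\frac12\pi_i^T\Delta\pi_i\ge0$. With orthonormal vectors $e_T$ indexed by the simplices, set
$$z_i=\Big(\sum_v\pi_{iv}y_v,\ \sqrt{s_i}\,e_{T(i)}\Big).$$
These points lie in a space whose dimension is independent of $n$. For $\alpha=\pi_i-\pi_j$ we have
$$\Big|\sum_v\alpha_vy_v\Big|^2-|x_i-x_j|^2=-\tfrac12\alpha^T\Delta\alpha=\pi_i^T\Delta\pi_j-s_i-s_j .$$
If $ij$ is a bar, every vertex of $T(i)$ is at distance at least $\bar c_d$ from every vertex of $T(j)$. Hence $T(i)\ne T(j)$ and $\pi_i^T\Delta\pi_j=0$, which gives $|z_i-z_j|=|x_i-x_j|$.

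Once $n$ exceeds the number of simplices, two sensors have $T(i)=T(j)$. For that pair,
$$|x_i-x_j|^2\le(d+1)h^2|\alpha|^2<\varepsilon_0|\alpha|^2\le|z_i-z_j|^2 .$$
The realization is therefore not congruent to $X$. ∎

## VI. Proof of Theorems 2 and 3

Define $c_d$ as the supremum of the levels of certificates. We need three lemmas, proved in Appendices B–D.

**Lemma 2.** *If a framework on $S$ is not liftable and all its bars have length at least $\delta$, then there is a certificate of level $\delta$.*

**Lemma 3.** *Let $0<\delta<c_d$ and $h>0$. There are $z_1,\dots,z_N\in S$, with $N\ge d+2$, and $\varepsilon>0$ such that the following hold for all $x_1,\dots,x_N\in\mathbb R^d$ with $|x_i-z_i|<\varepsilon$.*

*(i) The framework whose bars are all pairs longer than $\delta$ is universally rigid.*

*(ii) Every point of $S$ is within distance $h$ of $d+1$ affinely independent points $x_i$.*

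**Lemma 4.** *If $d\notin\{2,4\}$, then $c_d\ne\bar c_d$.*

### A. The critical constant

Lemma 2 gives Theorem 3(a). If $c_d>\bar c_d$, then Lemma 3 with $x_i=z_i$ and $\bar c_d<\delta<c_d$ contradicts Theorem 1(a). Hence $c_d\le\bar c_d$.

For the lower bounds, let $\mathcal Af(\xi)=f(-\xi)$. Let $F$ be real on $\mathbb R$ and satisfy the hypotheses of finite propagation with $\theta<\pi$. Consider
$$\Omega=I+\mathcal AF(\sqrt\Lambda),\qquad \omega_k=1+(-1)^kF(\sqrt{\lambda_k}).$$
If $|\xi-\zeta|<2\cos(\theta/2)$, the geodesic distance from $\xi$ to $-\zeta$ exceeds $\theta$. Thus (3) holds at level $2\cos(\theta/2)$. It remains to choose $F$ so that $\omega_0=\omega_1=0$ and $\omega_k\ge0$.

*Dimension two.* Take $F(s)=1-2\cos(\pi s/2)$, of type $\pi/2$. Then $\omega_k=4$ for $k\equiv2\pmod4$, and $\omega_k=0$ otherwise. So $c_2=\sqrt2$.

*Dimension four.* Take $F(s)=-2\cos\big(\frac\pi3\sqrt{s^2+1}\big)$, which is entire of type $\pi/3$. Since $\lambda_k+1=(k+1)^2$, we get $\omega_k=3$ for $k\equiv2\pmod3$, and $\omega_k=0$ otherwise. So $c_4=\sqrt3$.

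*Any dimension.* Put $\ell=\sqrt{\lambda_1\lambda_3}=\sqrt{3d^2-3}$ and $\theta=\pi/\sqrt\ell$. Take
$$F(s)=1-2\,\frac{(s^2-\lambda_1)(s^2-\lambda_3)}{(s^2-\ell)^2}\cos^2\frac{\theta s}2 .$$
The cosine cancels the poles, so $F$ is entire of type $\theta$, and it is bounded on $\mathbb R$. We have $F(0)=-1$, $F(\sqrt{\lambda_1})=1$ and $F(\sqrt{\lambda_2})\ge1$. For $k\ge3$, the inequality $\lambda_1+\lambda_3\ge2\ell$ gives
$$0\le(\lambda_k-\lambda_1)(\lambda_k-\lambda_3)\le(\lambda_k-\ell)^2,$$
so $|F(\sqrt{\lambda_k})|\le1$. Thus $\Omega$ is a certificate. Together with Lemma 4, this proves Theorem 3(c).

### B. Universal rigidity of the random array

Rescale so that $R=1$, and apply Lemma 3 with $h<2r_0-\delta$. Every point $x$ of the shell is at distance at least $2r_0$ from $-x/|x|$. By (ii), it is at distance greater than $\delta$ from $d+1$ affinely independent points of any configuration allowed by the lemma.

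Fix two sensors $i,j$, and form $\lfloor(n-2)/N\rfloor$ disjoint ordered groups of $N$ other sensors. Call a group *good* if

- its $l$-th member is within $\varepsilon$ of $z_l$ for each $l$;
- all pairs inside the group, and between the group and $\{i,j\}$, are retained.

The groups are good independently, each with a probability $p_0>0$ that does not depend on $n$.

A good group is universally rigid, and both $i$ and $j$ can be trilaterated from it. Its presence therefore forces $|y_i-y_j|=|x_i-x_j|$ in every realization. By the union bound, universal rigidity fails with probability at most
$$n^2(1-p_0)^{\lfloor(n-2)/N\rfloor}.$$
This proves Theorems 3(b) and 2(a).

### C. The remaining phases of the ring

If $\delta>2r_0$, each sensor has a fixed positive probability of satisfying $|x|<\delta-R$. Such a sensor has no bar, which proves Theorem 2(c).

Now let $\sqrt2R\le\delta<2r_0$. All bars are strictly longer than $\sqrt2R$, so Theorem 1 applied with the shortest bar length gives liftability. A framework with no bars is trivially liftable.

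For global rigidity, use groups consisting of clusters of six sensors near the points of the outer circle at angles $l(\pi+h)$, for $0\le l\le\lceil2\pi/h\rceil$. Take $h$ and the cluster radius small. Then all pairs in consecutive clusters are longer than $\delta$, and every point of the ring is farther than $\delta$ from all of some cluster.

Almost surely no three sensors are collinear, and if $a>0$ no six lie on a conic. By trilateration and the argument of Section VI-B, it suffices to show that two completely joined clusters $I,J$ form a globally rigid framework.

In a planar realization, alternating sums of the bar equations give
$$\langle y_i-y_{i'},y_j-y_{j'}\rangle=\langle x_i-x_{i'},x_j-x_{j'}\rangle\qquad(i,i'\in I,\ j,j'\in J).$$
Both clusters affinely span the plane. After a translation, it follows that $y_i=Ax_i+w$ on $I$ and $y_j=A^{-T}x_j$ on $J$, for some invertible $A$. The terms involving both $x_i$ and $x_j$ now cancel in the bar equations. Hence $|Ax+w|^2-|x|^2$ is constant on $I$.

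If $a>0$, no conic contains $I$, so $w=0$ and $A$ is orthogonal. If $a=0$, the only conic containing $I$ is the circle, so $w=0$ and $A^TA$ is a scalar $s>0$. Any bar equation then gives $(s+s^{-1}-2)R^2=0$, so $s=1$. In both cases the realization is congruent to the original. This proves Theorem 2(b). ∎

## VII. An Explicit Example

On the unit circle, a false completion can be written in closed form. To two sensors at angular separation $\phi\in[0,\pi]$, assign the squared distance
$$\widetilde D(\phi)=2-2\cos\phi+\frac{3\pi}2\sin(2\phi)\,\mathbf 1_{\{\phi<\pi/2\}}.$$
This is the true value for every pair at least $\sqrt2$ apart. For $k\ne2$,
$$\int_0^{\pi/2}\sin2\phi\cos k\phi\,d\phi=\frac{2(1+\cos(k\pi/2))}{4-k^2},$$
and the integral vanishes for $k=2$. Since $\widetilde D(0)=0$, we obtain
$$\widetilde D(\phi)=\sum_{k\ge3}\frac{6(1+\cos(k\pi/2))}{k^2-4}\,(1-\cos k\phi).$$
All coefficients are nonnegative, so $\widetilde D$ is the squared distance of a closed curve in Hilbert space.

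The first harmonic, which is the ring itself, is absent. The largest coefficient is $6/5$, at $k=3$. For many equally spaced sensors, two-dimensional classical scaling of this completion therefore returns a circle traversed three times, although the completion agrees with every measurement.

## VIII. Conclusion and Future Work

Long distances force a large random circular array to be flat exactly when the beam opening exceeds a right angle. With a narrower beam the planar configuration is still unique, but recovering it requires more than Euclidean consistency of the data, for instance a rank-two constraint or a suitable objective. Our negative results concern the feasible set (1) and do not rule out such methods.

The analysis is noiseless, and it gives no explicit bound on the number of sensors needed near the threshold. The exact value of $c_3$, which governs spherical scanners, remains open. So does the least dimension $q$ in Theorem 1(c).

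## Appendix

### A. Proof of Lemma 1

Put $b=1/\sqrt d$ and $\gamma=2db/(d+1)$. To each $x$ in the open unit ball we attach a function $u_x\in H^1(S)$ and a number $\rho_x$ such that
$$\int u_x\,d\sigma=1,\qquad(1-\rho_x)\,m(u_x)=\gamma x.\tag{6}$$

For $|x|<1/3$, take $u_x(\xi)=1+d\gamma\langle x,\xi\rangle$ and $\rho_x=0$.

Otherwise write $x=re$, with $|e|=1$ and $1/3\le r<1$, and put $t=\langle e,\xi\rangle$. Let $u_x$ be the first Dirichlet eigenfunction of the cap $C_x=\{t>br\}$, extended by zero and normalized to have integral one. Let $\mu$ be its eigenvalue.

The caps $\{t>0\}$ and $\{t>b\}$ have the positive Dirichlet eigenfunctions $t$ and $t^2-1/d$, with eigenvalues $d-1$ and $2d$. By domain monotonicity, $\mu$ increases with $r$ and satisfies $d-1<\mu<2d$.

Both $u_x$ and $t-br$ vanish on $\partial C_x$. Green's identity therefore gives
$$\mu\int u_x(t-br)\,d\sigma=(d-1)\int u_xt\,d\sigma .$$
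By rotational symmetry about $e$, it follows that $m(u_x)=\frac{b\mu}{\mu-d+1}\,x$. Thus (6) holds with
$$\rho_x=\frac{(d-1)(2d-\mu)}{(d+1)\mu}\in(0,1).$$
This number decreases with $r$. Let $\kappa>1$ be the reciprocal of its value at $r=1/3$, so that $\kappa\rho_x\le1$ for all $x$. Define
$$K_0(x,y)=Q(u_x,u_y)+\kappa(d+1)\rho_x\rho_y\langle u_x,u_y\rangle .$$

*Support.* Suppose $|x-y|\ge\bar c_d$. Since $\bar c_d\ge\sqrt2>4/3$, both points have norm greater than $1/3$. If $\xi\in C_x$, then
$$|x-b\xi|^2<r^2(1-2b^2)+b^2\le1-b^2=(\bar c_d/2)^2 .$$
A common point of $C_x$ and $C_y$ would give $|x-y|<\bar c_d$. The caps are therefore disjoint, and $K_0(x,y)=0$.

*Diagonal.* For $|x|<1/3$, we have $K_0(x,x)\le-2d$. For the other points, $\kappa\rho_x\le1$ and $\|u_x\|\ge1$ give
$$K_0(x,x)\le\|u_x\|^2\big(\mu-2d+(d+1)\rho_x\big)\le-(2d-\mu)\Big(1-\frac{d-1}\mu\Big).$$
This is negative and bounded away from zero on $1/3\le r\le R'<1$.

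*Positivity.* Let $\sum\alpha_i=0$, and set
$$f=\sum\alpha_iu_{x_i},\qquad g=\sum\alpha_i\rho_{x_i}u_{x_i},\qquad z=\sum\alpha_ix_i .$$
By (6), $f$ has mean zero and $m(f)=m(g)+\gamma z$. Using (2) and $\|g\|^2\ge d|m(g)|^2$, we get
$$\sum_{i,j}\alpha_i\alpha_jK_0(x_i,x_j)\ge d(d+1)\big(\kappa|m(g)|^2-|m(g)+\gamma z|^2\big)\ge-B|z|^2,$$
where $B=d(d+1)\gamma^2\kappa/(\kappa-1)$. The last step uses $|v+w|^2\le\kappa|v|^2+\frac\kappa{\kappa-1}|w|^2$.

The kernel $K=K_0/B$ has all three properties. ∎

### B. Proof of Lemma 2

We first recall why a nonzero positive semidefinite stress exists [10]. Consider the affine space of symmetric matrices that agree with $XX^T$ on the diagonal and on the bars. Since the framework is not liftable, this space misses the open convex cone of matrices that are positive definite on $\mathbf 1^\perp$.

Separation gives a symmetric $W\ne0$, supported on the diagonal and the bars, which is nonnegative on the cone and satisfies $\langle W,XX^T\rangle\le0$. The closure of the cone contains all positive semidefinite matrices and all matrices $\mathbf 1v^T+v\mathbf 1^T$. Hence $W\succeq0$, $W\mathbf 1=0$ and $WX=0$.

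Normalize so that $\operatorname{tr}W=1$. With Haar probability measure on the orthogonal group, define
$$\langle\Omega f,g\rangle=\int_{O(d)}\sum_{i,j}W_{ij}f(Ux_i)g(Ux_j)\,dU .$$
This operator is bounded and positive semidefinite, and it annihilates affine functions. It commutes with $O(d)$, so it acts by a scalar on the harmonics of each degree. The diagonal terms sum to $\langle f,g\rangle$. The other terms vanish under the support condition of (3). ∎

### C. Proof of Lemma 3

Start with a certificate $\Omega_1$ of level $\delta_1>\delta$, with multipliers $\omega_k$.

*Step 1: making the certificate strict.* For small $\tau>0$, put
$$\psi(s)=\Big(\frac{\sin(\tau s/4)}{\tau s/4}\Big)^2,\qquad\psi_k=\psi(\sqrt{\lambda_k}).$$
The function $(\sin t/t)^2$ decreases on $[0,\pi]$ and is at most $\pi^{-2}$ afterwards. For small $\tau$, therefore, $0\le\psi_k<\psi_1<\psi_0=1$ for all $k\ge2$.

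Let $H=1-(1-\psi)(1-\psi/\psi_1)$, which has type at most $\tau$. Its values $H_k=H(\sqrt{\lambda_k})$ satisfy $H_0=H_1=1$ and $0\le H_k<1$ for $k\ge2$. By finite propagation,
$$\Omega=I+(\Omega_1-I)H(\sqrt\Lambda)$$
satisfies (3) at level $\delta_2=\delta_1-\tau$, and we may assume $\delta<\delta_2<2$. Its multipliers $1-H_k+H_k\omega_k$ vanish for $k\le1$ and are positive for $k\ge2$. Thus its kernel consists exactly of the affine functions.

*Step 2: restriction to piecewise affine functions.* Partition $S$ into cells $A_1,\dots,A_J$ of positive measure and diameter at most $h'$, where $2h'\le h$ and $\delta_2-4h'>\delta$. Call two cells *adjacent* if their closures contain points at distance at least $\delta_2$. No cell is adjacent to itself.

The adjacency graph is connected and not bipartite. Indeed, if $|\xi-\zeta|\le2-\delta_2$, both steps of $\xi\to-\xi\to\zeta$ have length at least $\delta_2$. Chaining such walks joins any two cells, including adjacent ones, by a walk of even length.

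Write $\hat x=(1,x)$ and
$$M_\alpha=\int_{A_\alpha}\hat\xi\hat\xi^T\,d\sigma\succ0 .$$
For $v=(v_1,\dots,v_J)$ with $v_\alpha\in\mathbb R^{d+1}$, let $f_v$ equal $v_\alpha^T\hat\xi$ on $A_\alpha$. Define a symmetric block matrix $T$ by $v^TTv=\langle\Omega f_v,f_v\rangle$.

Then $T\succeq0$, and its kernel is $\{v_1=\dots=v_J\}$. By (3), $T_{\alpha\alpha}=M_\alpha$, and $T_{\alpha\beta}=0$ for distinct nonadjacent cells.

*Step 3: perturbing the moments.* The linear map that sends edge weights of the adjacency graph to their sums at the vertices is onto. Indeed, a vector orthogonal to its range changes sign across every edge, and so vanishes on a connected nonbipartite graph.

Let $M'_\alpha$ be symmetric matrices close to $M_\alpha$. Applying a fixed right inverse entrywise gives small symmetric matrices $P_{\alpha\beta}=P_{\beta\alpha}$, supported on adjacent pairs, with
$$\sum_\beta P_{\alpha\beta}=M_\alpha-M'_\alpha .$$
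Let $T'$ have diagonal blocks $M'_\alpha$ and off-diagonal blocks $T_{\alpha\beta}+P_{\alpha\beta}$. It annihilates $\ker T$ and is close to $T$. For a sufficiently small perturbation, therefore, $T'\succeq0$, $\ker T'=\ker T$ and $M'_\alpha\succ0$.

Using Riemann sums, choose finitely many points $z_i\in A_\alpha$, for $i\in I_\alpha$, and weights $w_i>0$ such that $\sum_{I_\alpha}w_i\hat z_i\hat z_i^T$ is strictly within this tolerance of $M_\alpha$. For small $\varepsilon\le h'$, the same holds for
$$M'_\alpha=\sum_{i\in I_\alpha}w_i\hat x_i\hat x_i^T$$
whenever $|x_i-z_i|<\varepsilon$, and the $x_i$ are distinct.

Since $M'_\alpha\succ0$, the points of each $I_\alpha$ affinely span $\mathbb R^d$. This proves (ii) and $N\ge d+2$. All pairs belonging to adjacent cells have length at least $\delta_2-4h'>\delta$, so they are bars.

*Step 4: the stress.* For $y\in\mathbb R^N$, let
$$v_\alpha=(M'_\alpha)^{-1}\sum_{i\in I_\alpha}w_iy_i\hat x_i$$
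be the coefficients of its weighted least-squares affine fit on $I_\alpha$. Define
$$\mathcal E(y)=\sum_\alpha\sum_{i\in I_\alpha}w_i(y_i-v_\alpha^T\hat x_i)^2+v^TT'v=\sum_iw_iy_i^2+\sum_{\alpha\ne\beta}v_\alpha^TT'_{\alpha\beta}v_\beta .$$
The first expression shows that $\mathcal E\ge0$, with equality exactly when $y_i$ is an affine function of $x_i$. The second shows that cross terms occur only on bars. Since $\mathcal E$ is nonnegative and vanishes on constants, there are numbers $s_{ij}$ with
$$\mathcal E(y)=\sum_{ij\in E}s_{ij}(y_i-y_j)^2 .$$

Let $Y$ be a realization. Summing $\mathcal E$ over its coordinates gives $\sum_Es_{ij}|x_i-x_j|^2$. This is also the sum over the coordinates of $X$, which is zero. Hence $y_i=Ax_i+y_0$ for some linear map $A$ and vector $y_0$.

Finally, take two adjacent cells $\alpha,\beta$. Alternating sums of their bar equations give
$$(x_i-x_{i'})^T(A^TA-I)(x_j-x_{j'})=0\qquad(i,i'\in I_\alpha,\ j,j'\in I_\beta).$$
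Both sets of differences span $\mathbb R^d$, so $A^TA=I$. This proves (i). ∎

### D. Proof of Lemma 4

Suppose that $c_d=\bar c_d$ and $d\notin\{2,4\}$.

*The supremum is attained.* Partition $S$ into $\chi$ sets $A_\alpha$ of diameter less than $1$. For a certificate of level at least $1$, the triangle inequality and (3) give
$$\langle\Omega f,f\rangle^{1/2}\le\sum_\alpha\|f\mathbf 1_{A_\alpha}\|\le\sqrt\chi\,\|f\|.$$
Thus $0\le\omega_k\le\chi$. Take certificates whose levels tend to $\bar c_d$, and pass to a subsequence along which every multiplier converges. The operators then converge strongly. Since supports are compact, the limit $\Omega$ is a certificate of level $\bar c_d$.

*Most multipliers vanish.* Put $b=1/\sqrt d$, fix $e\in S$, and let $t=\langle e,\xi\rangle$. Every point of the cap $C=\{t>b\}$ is at distance less than $\bar c_d/2$ from $be$. For smooth $f$ compactly supported in $C$, we may therefore apply (3) with $g=(\Lambda-2d)f$. This gives
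$$\sum_k\omega_k(\lambda_k-2d)\|f_k\|^2=Q(f,f).$$
Both sides are continuous in $H^1$, so the identity also holds for $u=(t^2-1/d)\mathbf 1_C$. For this function $Q(u,u)=0$. The terms with $k\le2$ vanish and the others are nonnegative. Hence $\omega_k\|u_k\|^2=0$ for all $k\ge3$.

Let $P_k$ be the Gegenbauer polynomial of degree $k$ and parameter $\nu=(d-2)/2$. Green's identity gives
$$(2d-\lambda_k)\int uP_k(t)\,d\sigma=P_k(b)\int_{\partial C}|\nabla u|,$$
and the last integral is positive. So $u_k\ne0$ whenever $P_k(b)\ne0$. Since also $P_2(b)=0$, the multipliers are supported on
$$Z=\{k:P_k(b)=0\}.$$

Write $b=\cos\phi$, so that $\cos2\phi=2/d-1$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$. As $d\notin\{2,4\}$, the number $\phi/\pi$ is irrational. By Darboux's formula [19, Theorem 8.21.8], $P_k(\cos\phi)$ is a nonzero multiple of
$$\cos\big((k+\nu)\phi-\nu\pi/2\big)+O(1/k).$$
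Equidistribution of $k\phi$ modulo $\pi$ now shows that $Z$ has density zero.

*A contradiction.* For large $N$, let $f(\xi)=(1-N|\xi-e|)_+$. Below, $C_1$ and $C_2$ depend only on $d$. We have
$$\|f\|_{L^1}^2\le C_1N^{1-d}\|f\|^2,\qquad\|\nabla f\|^2\le C_1N^2\|f\|^2 .$$
The addition formula for spherical harmonics gives $\|f_k\|^2\le C_1(k+1)^{d-2}\|f\|_{L^1}^2$. Also $\lambda_k\ge k^2$, so $\sum_{k>MN}\|f_k\|^2\le C_1M^{-2}\|f\|^2$ for every $M\ge1$. By (3),
$$1=\frac{\langle\Omega f,f\rangle}{\|f\|^2}\le C_2\Big(M^{d-2}\,\frac{|Z\cap[0,MN]|}N+\frac1{M^2}\Big).$$
Letting $N\to\infty$ and then $M\to\infty$ gives $1\le0$, a contradiction. ∎

### E. Proof of Corollary 1

Let $\ell_{ij}$ be all the pairwise distances of a Euclidean configuration, and let $s>0$. Off the diagonal,
$$(\ell_{ij}+s)^2=\ell_{ij}^2+2s\ell_{ij}+s^2 .$$
Each term on the right defines a squared Euclidean distance matrix. For the middle term this is Schoenberg's theorem that the square root of a Euclidean metric is Euclidean [20]. The last term comes from a regular simplex. The sum is therefore realized by affinely independent points. In particular, every value below a feasible $t$ is feasible.

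The value $t_0$ is feasible. If some $t>t_0$ is feasible, the argument above with $s=t-t_0$ shows that the framework is liftable. This is impossible for a universally rigid framework with $n\ge d+2$, so in that case $\hat t=t_0$.

Conversely, the edge lengths of nondegenerate simplices form an open set. If the framework is liftable, all its bars can therefore be shortened by the same small amount, and $\hat t>t_0$. ∎
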